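# A Short Proof of the 1.52 Guarantee for Concave Cost Facility Location

Claude

*Autonomous unpublished manuscript*

**Romeijn, Sharkey, Shen, and Zhang proved that metric facility location with nonnegative concave facility costs and arbitrary demands can be approximated within a factor of 1.52, in a number of operations that does not depend on the size of the demands. We give a short, self-contained proof of their theorem. All subset sums of $n$ demands lie in $n$ intervals of ratio two, so each concave function can be replaced by $O(n)$ of its chords. This leaves an ordinary facility location problem, for which we analyze the standard greedy algorithm by adding three inequalities. No bound on a factor-revealing linear program is assumed. With $m$ facilities and $n$ customers, the algorithm uses $O(mn)$ evaluations of the cost functions and $O(mn^3)$ further operations.**

**Keywords:** facility location; concave costs; approximation algorithms; production planning

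## 1. INTRODUCTION

A facility that produces and stores goods usually enjoys economies of scale, so its cost is a concave function of the demand it serves. Romeijn et al. [11] reached such a model by combining location decisions with production planning under seasonal demands, and their main result is a 1.52-approximation algorithm for it. The purpose of this article is to give a simpler proof of that result.

In the *concave cost facility location* (CCFL) problem there are $m$ facilities and $n$ customers. Customer $j$ has demand $d_j>0$, and serving one unit of it from facility $i$ costs $c_{ij}\ge 0$. These connection costs are *metric*:

$$c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}\qquad\text{for all } i,i',j,j'. \tag{1}$$

Facility $i$ has a concave cost function $f_i:[0,\infty)\to[0,\infty)$, which may jump at $0$ and takes time $\phi$ to evaluate. We seek a partition of the customers into possibly empty sets $S_1,\dots,S_m$ so as to

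$$\text{minimize}\quad \sum_{i=1}^m\Bigg(f_i\Big(\sum_{j\in S_i}d_j\Big)+\sum_{j\in S_i}d_jc_{ij}\Bigg).$$

Every solution pays $\sum_i f_i(0)$, so we may subtract this constant and assume $f_i(0)=0$. The metric *uncapacitated facility location* (UFL) problem is the case in which $f_i(z)$ equals a fixed opening cost for all $z>0$. Arithmetic operations and comparisons take unit time.

For the UFL problem, Jain et al. [7] gave a greedy algorithm with a guarantee of 1.61. Mahdian et al. [10] improved this to 1.52 using the greedy augmentation and cost scaling of Guha and Khuller [4] and Charikar and Guha [1]. Much more involved rounding methods have recently reached the hardness threshold $1.463\ldots$ (see Hajiaghayi et al. [6] and the references there).

For the CCFL problem, Hajiaghayi et al. [5] obtained 1.52 in the case of unit demands. Magnanti and Stratila treated general demands in two ways: by a piecewise linear approximation whose size depends on the demands [8], and by simulating the greedy algorithm on infinitely many tangents [9]. Romeijn et al. [11, Theorem 3.10] obtained 1.52 for general demands in time

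$$O\big(mn^2\max\{\log n,\phi\}\max\{m,n\}\big). \tag{2}$$

We obtain the same guarantee in time $O(mn\phi+mn^3)$. Table 1 compares these results.

TABLE 1. Algorithms for the metric CCFL problem, with $m=O(n)$ and $\phi=O(1)$.

| Reference | Demands | Factor | Running time |
|---|---|---|---|
| Hajiaghayi et al. [5] | Unit | 1.52 | $O(n^6)$ |
| Magnanti and Stratila [8] | General | $1.4991+\epsilon$ | Weakly polynomial |
| Magnanti and Stratila [9] | General | 1.61 | $O(n^4)$ |
| Romeijn et al. [11] | General | 1.52 | $O(n^4\log n)$ |
| This article | General | 1.52 | $O(n^4)$ |

The proof in [11] rebuilds the greedy algorithm for concave costs. Customers withdraw contributions when they move, each iteration solves a nonlinear fractional binary program, and a second phase reassigns sets of customers. The proof then relies on [10] for the $(1.11,1.78)$ bound on a factor-revealing linear program and for the analysis of scaling. Our proof needs none of these three mechanisms and quotes neither result. Concavity is used once, in a short reduction, and the factor-revealing bound is replaced by a direct calculation (Lemma 3.2).

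Several ingredients are borrowed. Treating each linear piece of a cost function as a facility is classical [3, 5, 8]. That route is mentioned in [11] and set aside because its running time grows with the total demand. We remove this dependence using a fact about subset sums that appeared as an olympiad problem [12]. The UFL algorithm is that of [7, 10], and Lemma 3.1 restates properties proved in [7]. Combining these properties with weights that vary over ranges of customers is also the method of [7, 10], and Cohen-Addad et al. [2] have used integrals in place of sums for this purpose. Our contributions are the reduction with $O(n)$ chords per facility and a choice of ranges and weights that makes the calculation short.

Section 2 contains the reduction. Section 3 analyzes the algorithm and derives the main theorem and its production planning corollary. Section 4 concludes.

## 2. REDUCING THE CCFL PROBLEM TO THE UFL PROBLEM

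The load of a facility is a subset sum of the demands, so the cost functions need only be approximated at such sums. Number the customers so that $d_1\le\dots\le d_n$, and let $D_k=d_1+\dots+d_k$, with $D_0=0$.

**Lemma 2.1.** *The total demand $z$ of any nonempty set of customers lies in $[D_k/2,\,D_k]$ for some $k\in\{1,\dots,n\}$.*

**Proof.** Choose $k$ with $D_{k-1}<z\le D_k$. The set is not contained in $\{1,\dots,k-1\}$, so $z\ge d_k$. Hence $2z>D_{k-1}+d_k=D_k$. ■

We use three standard properties of a concave function $f:[0,\infty)\to[0,\infty)$: it is nondecreasing, $f(z)/z$ is nonincreasing, and $f(z+z')\le f(z)+f(z')$.

**Theorem 2.2.** *Let $N$ be a positive integer and $\epsilon=1/N$. From a CCFL instance we can construct, in $O(Nmn(\phi+n))$ time, a metric UFL instance with the same customers and demands and with $Nmn$ facilities, such that*

*(a) its optimal cost is at most the optimal CCFL cost, and*

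*(b) any of its solutions, of cost $V$, yields in $O(n)$ time a CCFL solution of cost at most $(1+\epsilon)V$.*

**Proof.** Cut each interval $[D_k/2,D_k]$ into $N$ equal pieces. Each of the $Nn$ pieces $[a,b]$ satisfies $b\le(1+\epsilon)a$. For a facility $i$ and a piece $[a,b]$, let $h(z)=p+qz$ be the line that agrees with $f_i$ at $a$ and $b$.

By concavity, $h\le f_i$ on $[a,b]$ and $h\ge f_i$ on the rest of $[0,\infty)$. In particular $p=h(0)\ge0$, and $q\ge 0$ because $f_i$ is nondecreasing. For $z\in[a,b]$ we have $f_i(z)\le (z/a)f_i(a)\le(1+\epsilon)h(z)$. Therefore

$$f_i(z)\le(1+\epsilon)h(z)\qquad\text{for all } z\ge0. \tag{3}$$

For each such line, create a *copy* of facility $i$ with opening cost $p$ and connection costs $c_{ij}+q$. Serving a set $S$ of total demand $z$ from this copy costs $h(z)+\sum_{j\in S}d_jc_{ij}$. The new connection costs satisfy (1), since the left side grows by $q$ and the right side by at least $q$. Each copy is built in $O(\phi+n)$ time.

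For (a), take an optimal CCFL solution. By Lemma 2.1, the load $z$ of each facility $i$ in use lies in some piece. Replace $i$ by its copy for that piece, where $h(z)\le f_i(z)$.

For (b), send to facility $i$ all customers served by its copies. If its open copies have lines $h_1,\dots,h_r$ and loads $z_1,\dots,z_r$, then subadditivity and (3) give

$$f_i(z_1+\dots+z_r)\le(1+\epsilon)\big(h_1(z_1)+\dots+h_r(z_r)\big).\qquad\blacksquare$$

## 3. APPROXIMATING THE CCFL PROBLEM WITH GENERAL DEMANDS

It now suffices to approximate the UFL problem within a constant strictly below 1.52, since $N$ can then be fixed once and for all.

### 3.1. An Approximation Algorithm for the UFL Problem

Consider a metric UFL instance with $M$ facilities, opening costs $p_i\ge0$, connection costs $c_{ij}$, and demands $d_j$. For a set $X$ of open facilities, let

$$c_j(X)=\min_{i\in X}c_{ij},\qquad F(X)=\sum_{i\in X}p_i,\qquad C(X)=\sum_{j}d_jc_j(X),$$

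where $c_j(\emptyset)=\infty$. We wish to minimize $F(X)+C(X)$. Write $u^+=\max\{u,0\}$.

The algorithm maintains $X$, a clock $\tau$, and a scale factor $s$. The *bid* of customer $j$ and the *offer* to facility $i$ are

$$v_j=\min\{\tau,c_j(X)\},\qquad o_i=\sum_j d_j(v_j-c_{ij})^+.$$

Opening $i$ replaces each $v_j$ by $\min\{v_j,c_{ij}\}$. It therefore lowers $\sum_jd_jv_j$ by exactly $o_i$ and raises no offer. The offer to an open facility is zero.

A *sweep* examines each closed facility $i$ once and opens it if $o_i\ge sp_i$ at that moment. After a sweep, every closed facility has $o_i<sp_i$. Fix

$$\epsilon=10^{-4},\qquad L=4346,\qquad \delta=(1+\epsilon)^L.$$

---

**Greedy Algorithm**

**Step 0:** Let $X=\emptyset$ and $s=\delta$.

**Step 1:** Raise $\tau$ continuously from $0$ to $\infty$. Whenever a closed facility has $o_i\ge sp_i$, pause the clock and sweep.

**Step 2:** With $\tau=\infty$, repeat $L$ times: divide $s$ by $1+\epsilon$, then sweep. Finally, assign each customer to a nearest facility in $X$.

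---

Offers start at zero and grow continuously with the clock. Thus, throughout Step 1,

$$o_i\le\delta p_i\qquad\text{for every facility } i, \tag{4}$$

with equality when $i$ is opened. Some facility does open, since offers grow without bound while $X=\emptyset$.

Let $\alpha_j$ be the first time at which $c_j(X)\le\tau$, possibly as a result of a sweep at that time. Let $v_j(\tau)$ be the bid of $j$ when the clock reaches $\tau$, before any sweep at that time.

**Lemma 3.1.** *The following hold for all customers $j,\ell$ and every facility $i$.*

*(a) If $\tau\le\alpha_\ell$, then $v_\ell(\tau)=\tau$.*

*(b) If $\alpha_\ell\le\tau\le\alpha_j$, then $v_\ell(\tau)\ge\alpha_j-c_{ij}-c_{i\ell}$.*

*(c) At the end of Step 1, $\delta F(X)+C(X)=\sum_jd_j\alpha_j$.*

**Proof.** The bid of $\ell$ equals the clock until time $\alpha_\ell$, which is (a). From then on it equals $c_\ell(X)$, so it changes only at openings, and only downward.

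By (1), $c_j(X)\le c_\ell(X)+c_{i\ell}+c_{ij}$, and hence $v_j\le v_\ell+c_{i\ell}+c_{ij}$ at all times. This gives (b):

$$v_\ell(\tau)\ge v_\ell(\alpha_j)\ge v_j(\alpha_j)-c_{ij}-c_{i\ell}=\alpha_j-c_{ij}-c_{i\ell}.$$

For (c), note that $\sum_jd_jv_j$ starts at $0$ and ends at $C(X)$. The clock adds $\sum_jd_j\alpha_j$ to it in total, and opening a facility $i$ removes $\delta p_i$. ■

The next lemma compares the values $\alpha_j$ with the cost of serving a set of customers from one facility.

**Lemma 3.2.** *For every facility $i$ and every nonempty set $S$ of customers,*

$$\sum_{j\in S}d_j\alpha_j\le1.0852\,\delta p_i+1.8026\sum_{j\in S}d_jc_{ij}.$$

**Proof.** Let $\kappa=62/\sum_{j\in S}d_j$. Lay out the customers of $S$ along $[0,62)$ in nondecreasing order of $\alpha_j$, giving customer $j$ an interval of length $\kappa d_j$. For $x$ in the interval of $j$ and $y$ in the interval of $\ell$, define

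$$\alpha(x)=\alpha_j,\qquad e(x)=c_{ij},\qquad w(x,y)=\big(v_\ell(\alpha_j)-c_{i\ell}\big)^+.$$

With $p=\kappa\delta p_i$, we must show that $\int\alpha\le1.0852\,p+1.8026\int e$. Inequality (4) and Lemma 3.1(a) and (b) give, respectively,

$$\int_0^{62}w(x,y)\,dy\le p\qquad\text{for all } x, \tag{5}$$

$$w(x,y)\ge\alpha(x)-e(y)\qquad\text{for } y\ge x, \tag{6}$$

$$w(x,y)\ge\alpha(z)-e(z)-2e(y)\qquad\text{for } y\le x\le z. \tag{7}$$

Split $[0,62)$ into the blocks $B_1=[0,16)$, $B_2=[16,49)$, and $B_3=[49,62)$. Let $A_r$ and $E_r$ be the integrals of $\alpha$ and $e$ over $B_r$. We derive one inequality for each block.

*The last block.* Put $g=(A_3-E_3)^+/13$, so that

$$A_3-13g\le E_3. \tag{8}$$

Averaging (7) over $z\in B_3$ if $g>0$, and using $w\ge0$ if $g=0$, we also get

$$w(x,y)\ge g-2e(y)\qquad\text{for } y\le x<49. \tag{9}$$

*The middle block.* Let $x\in B_2$. Bound the integrand in (5) by (9) on $B_1$, by (7) with $z=x$ on $[16,x)$, and by (6) on $[x,62)$. This yields

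$$46\,\alpha(x)+16g\le p+2E_1+E_2+E_3+\int_{16}^x\big(e(x)+e(y)\big)\,dy.$$

Integrate over $x\in B_2$. By symmetry, the last term contributes $\frac12\iint_{B_2\times B_2}(e(x)+e(y))\,dy\,dx=33E_2$. Dividing by 46 and writing $\mu=33/46$, we obtain

$$A_2+16\mu g\le\mu\,(p+2E_1+2E_2+E_3). \tag{10}$$

*The first block.* Let $x\in B_1$. Since $w\ge0$, inequality (5) remains true if we weight the integrand by $\frac12$ on $[0,x)$, by $1$ on $[x,49)$, and by $\frac3{13}$ on $B_3$. Applying (9) on the first range and (6) on the other two gives

$$(52-x)\,\alpha(x)+\tfrac{x}{2}\,g\le p+E_1+E_2+\tfrac3{13}E_3.$$

Divide by $52-x$ and integrate over $B_1$. With $\lambda=\ln(13/9)$ we have $\int_0^{16}\frac{dx}{52-x}=\lambda$ and $\int_0^{16}\frac{x\,dx}{52-x}=52\lambda-16$, so

$$A_1+(26\lambda-8)\,g\le\lambda\,\big(p+E_1+E_2+\tfrac3{13}E_3\big). \tag{11}$$

The sum of (8), (10), and (11) is

$$\int\alpha+(26\lambda+16\mu-21)\,g\le(\lambda+\mu)\,p+(\lambda+2\mu)(E_1+E_2)+\big(1+\mu+\tfrac3{13}\lambda\big)E_3.$$

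Here $0.3677<\lambda<0.3678$ and $0.7173<\mu<0.7174$. The coefficient of $g$ is therefore positive, and that term can be dropped. The three coefficients on the right are less than $1.0852$, $1.8026$, and $1.8023$. ■

Before combining these lemmas, we bound the running time.

**Lemma 3.3.** *The Greedy Algorithm can be implemented in $O(Mn^2)$ time.*

**Proof.** For fixed $X$, the offer $o_i$ is a piecewise linear function of $\tau$. Each customer $j$ with $c_{ij}<c_j(X)$ contributes slope $d_j$ between $\tau=c_{ij}$ and $\tau=c_j(X)$, and there are no other contributions.

Suppose that a sweep of Step 1 begins at a time $\tau>0$, and let $i$ be the first facility it opens. The offer to $i$ was rising just before $\tau$, so some customer $j$ has $c_{ij}<\tau\le c_j(X)$ when the sweep begins. Opening $i$ then makes $\alpha_j=\tau$. The sweeps of Step 1 occur at distinct times, so there are at most $n+1$ of them. There are also at most $M$, since each opens a facility.

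Sort the connection costs of each facility once, and sort the values $c_j(X)$ after each sweep of Step 1. This takes $O(Mn\log n)$ time in total. Merging the two sorted lists determines in $O(n)$ time when, if ever, a given offer will reach $\delta p_i$. Thus finding the next sweep takes $O(Mn)$ time, as does performing it. Step 2 adds a constant number of sweeps. ■

**Theorem 3.4.** *The Greedy Algorithm is a 1.5198-approximation algorithm for the metric UFL problem with arbitrary positive demands.*

**Proof.** Let $X^*$ be optimal, with $F^*=F(X^*)$ and $C^*=C(X^*)$. During Step 2 we follow the quantity

$$\Phi=F(X)+\frac{C(X)-C^*}{s}.$$

Apply Lemma 3.2 to each facility used by the optimal solution and the set of customers it serves. By Lemma 3.1(c), Step 1 ends with $\delta F(X)+C(X)\le1.0852\,\delta F^*+1.8026\,C^*$. So Step 2 begins with

$$\Phi\le1.0852\,F^*+\frac{0.8026}{\delta}\,C^*.$$

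In Step 2 we have $v_j=c_j(X)$, so opening a facility $i$ changes $\Phi$ by $p_i-o_i/s\le0$.

Just before each division of $s$, every facility satisfies $o_i\le sp_i$, by (4) or by the preceding sweep. Comparing each customer's current connection with its optimal one, we find

$$C(X)-C^*\le\sum_{i\in X^*}o_i\le sF^*.$$

The division therefore changes $\Phi$ by $\epsilon\,(C(X)-C^*)/s\le\epsilon F^*$.

At the end $s=1$, and hence

$$F(X)+C(X)=\Phi+C^*\le(1.0852+L\epsilon)\,F^*+\Big(1+\frac{0.8026}{\delta}\Big)C^*.$$

The first coefficient equals $1.5198$. Since $\ln\delta\ge L\epsilon/(1+\epsilon)>0.4345$, we have $\delta>1.5441$, and the second coefficient is less than $1.5198$. ■

### 3.2. Results on Concave Costs and Production Planning

The main theorem of [11] now follows.

**Theorem 3.5.** *The CCFL problem, with metric connection costs, nonnegative concave facility costs on $[0,\infty)$, and arbitrary positive demands, has a deterministic 1.52-approximation algorithm that runs in $O(mn\phi+mn^3)$ time. In particular, it runs within the bound (2).*

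**Proof.** Apply Theorem 2.2 with $N=10^4$, run the Greedy Algorithm on the resulting instance, and convert its solution back. By Theorem 3.4, the guarantee is $1.0001\times1.5198<1.52$. The reduction takes $O(mn(\phi+n))$ time and produces $M=O(mn)$ facilities. By Lemma 3.3, the Greedy Algorithm then takes $O(mn^3)$ time. ■

We also recover the application in [11], the *uncapacitated facility location and production planning problem with seasonal demands*. There are $T$ periods, and customer $j$ requires $\sigma_td_j$ units in period $t$, where $\sigma\ge0$ and $\sum_t\sigma_t=1$. Each customer is assigned to one facility, and connection costs are metric. A facility in use pays a nonnegative opening cost. It meets its customers' demands from uncapacitated production and inventory, with no initial stock and no backlogging. The production and holding costs in each period are nonnegative concave functions that vanish at zero.

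**Corollary 3.6.** *This problem has a 1.52-approximation algorithm that runs in $O(mnT^2+mn^3)$ time. If each production cost is a setup charge plus a linear term and the holding costs are linear, the time is $O(mnT\log T+mn^3)$.*

**Proof.** Let $f_i(0)=0$. For $z>0$, let $f_i(z)$ be the opening cost of $i$ plus the least cost of a production plan for the demand vector $z\sigma$. The feasible plans for $z\sigma$ are exactly $z$ times the feasible plans for $\sigma$. On $(0,\infty)$, therefore, $f_i$ is an infimum of nonnegative concave functions of $z$ and is concave. The value $0$ at the origin preserves concavity.

Evaluating $f_i$ is an uncapacitated lot-sizing problem. It is solvable in $O(T^2)$ time for concave costs [14] and in $O(T\log T)$ time in the stated special case [13]. Now apply Theorem 3.5. ■

## 4. SUMMARY AND CONCLUDING REMARKS

We have proved the 1.52 guarantee for the metric CCFL problem without adapting the greedy algorithm to concave costs and without quoting any approximation result. The possible loads of a facility occupy only $n$ scales, so $O(n)$ chords per facility suffice. Three inequalities and a potential function then bound the cost of the greedy solution.

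The improvement in running time is asymptotic only. The margin below 1.52 is small, so the constants $N$ and $L$ are large, and smaller values trade accuracy for speed. The reduction does not depend on the algorithm that follows it: by Theorem 2.2, any $\rho$-approximation algorithm for the metric UFL problem with demands gives a $(1+1/N)\rho$-approximation algorithm for the CCFL problem.
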